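\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{parskip}

\title{Conditional Invariance and the Worst Scanner Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Moyer and Golland claim that a site-invariant predictor carries no more information about a label than the least informative scanner does, provided that label and site are independent. As stated this is false, and we give a counterexample in which every variable is one bit. The bound is true when invariance holds within each label class, a condition their argument uses without stating, and we prove this version in two lines. Under the original hypotheses the best possible bound is the \emph{average} over scanners.
\end{abstract}

A multi-site imaging study pools images $x$ from scanners $s$ of unequal quality in order to predict a label $y$. Harmonization methods compute the prediction $\hat y$ from a representation $z$ that is trained to be independent of $s$. One would expect this to have a cost: if the good scanners must look like the bad ones, perhaps they can reveal no more than the bad ones do.

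The main result of Moyer and Golland \cite[Proposition~1]{moyer} formalizes this expectation. It asserts that if $I(z;s)=0$ and $I(y;s)=0$, then
\begin{align}
I(y;\hat y)\le \min_{s'\in\mathcal S} I(y;x\mid s=s'). \label{eq:worst}
\end{align}
Our goal was a simpler proof of this statement at full strength. \textbf{That goal cannot be met, because the statement is false.} In this note we first give a counterexample. We then prove \eqref{eq:worst} under a corrected hypothesis, by an argument shorter than the published one, and check that it covers the cases in which the published argument is sound. Finally we determine what the original hypotheses do imply, and treat labels that are correlated with site.

The closest earlier work is on fairness, where invariance within label classes is called equalized odds \cite{hardt}; see \cite{petersen} for a comparison of the two kinds of invariance in medical imaging. That equalized odds ties a classifier to its worst group is known, both for ROC curves \cite{hardt} and for accuracy \cite{zhong}, and we claim no novelty for that principle. The two scanners in our counterexample also appear in van Rooyen \cite[Section~4.4.2, with $\varepsilon=1/4$]{vanrooyen}, who uses them to compare experiments under equalized odds. We have not found an earlier correction of \cite{moyer}.

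\section{Marginally and conditionally invariant methods}

As in \cite{moyer}, the variables form a Markov chain $(y,s)\to x\to z\to\hat y$. The set $\mathcal S$ of sites is finite, and each site has positive probability. The other variables may be discrete or continuous (standard Borel). Information is measured in bits, and $h$ is the binary entropy function. We call $z$ \emph{marginally invariant} if $I(z;s)=0$ and \emph{conditionally invariant} if $I(z;s\mid y)=0$, and likewise for $\hat y$.

We use three textbook facts \cite{gray}. Mutual information, conditional or not, is non-negative and vanishes exactly under the corresponding independence. The chain rule reads $I(a;b,c)=I(a;b)+I(a;c\mid b)$. The data processing inequality reads $I(a;c)\le I(a;b)$ for a Markov chain $a\to b\to c$. Since $p(\hat y|x,y,s)=p(\hat y|x)$, the last fact applies to $y\to x\to\hat y$ within any one site.

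\subsection{A Counterexample}

\textbf{Proposition 1:} There is a chain of binary variables with $I(z;s)=I(y;s)=0$ for which \eqref{eq:worst} fails.

\textbf{Proof:} Let $y,s,u$ be independent fair bits. Scanner $0$ shows the label and scanner $1$ shows noise:
\begin{align}
\hat y=z=x=\begin{cases} y & \text{if } s=0,\\ u & \text{if } s=1.\end{cases}
\end{align}
At either site $y$ and $z$ are each a fair bit, so $I(y;s)=I(z;s)=0$. The right side of \eqref{eq:worst} is $I(y;x\mid s=1)=I(y;u)=0$. Two independent fair bits agree with probability $1/2$, but $\hat y$ and $y$ agree with probability $3/4$. They are therefore dependent, and the left side is positive. \hfill$\square$

The exact value is $I(y;\hat y)=1-h(1/4)\approx 0.189$. The predictor is deterministic and has the least possible error rate. It also satisfies $p(\hat y|x,s)=p(\hat y|x,s')$, the other definition of invariance given in \cite[Eq.~1]{moyer}, so the claim fails under both definitions at once.

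\subsection{The Worst Scanner Bound}

The proof in \cite{moyer} expands $I(y;z\mid s=s')$ in log-densities and then replaces $p(z|y,s=s')$ by $p(z|y)$. This replacement is conditional invariance, whereas only marginal invariance was assumed. It is enough to require the conditional form of the output alone.

\textbf{Proposition 2:} If $I(\hat y;s\mid y)=0$ and $I(y;s)=0$, then \eqref{eq:worst} holds.

\textbf{Proof:} By the two hypotheses, $(y,\hat y)$ has the law $p(y)\,p(\hat y|y)$ at every site $s'$, the same as in the pooled data. Data processing within the site then gives
\begin{align}
I(y;\hat y)=I(y;\hat y\mid s=s')\le I(y;x\mid s=s'). \tag*{$\square$}
\end{align}

The idea of applying data processing within a site is that of \cite{moyer}. The simplification is to compare laws, which removes the five-line density calculation, the detour through $z$, and one of the two uses of data processing. Nothing is assumed about $I(z;s)$.

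The published calculation is meant to establish the identity
\begin{align}
I(y;z\mid s=s')=I(y;z)\quad\text{for all } s'\in\mathcal S. \label{eq:identity}
\end{align}
One might hope to obtain this from less than conditional invariance. The next statement, which the proof above does not need, rules that out.

\textbf{Proposition 3:} Suppose that $I(z;s)=I(y;s)=0$ and $I(y;z)<\infty$. Then \eqref{eq:identity} holds if and only if $I(z;s\mid y)=0$, and in that case the hypotheses of Proposition~2 hold.

\textbf{Proof:} Expanding $I(z;y,s)$ by the chain rule in both orders, and using $I(z;s)=0$, we get
\begin{align}
I(y;z\mid s)=I(y;z)+I(z;s\mid y). \label{eq:gap}
\end{align}
If \eqref{eq:identity} holds, averaging over sites gives $I(y;z\mid s)=I(y;z)$, so $I(z;s\mid y)=0$. Conversely, if $I(z;s\mid y)=0$, then $(y,z)$ has the law $p(y)\,p(z|y)$ at every site, which gives \eqref{eq:identity}. Lastly, $s\to z\to\hat y$ is a Markov chain given $y$, so $I(\hat y;s\mid y)\le I(z;s\mid y)$. \hfill$\square$

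Relations like \eqref{eq:gap} are familiar from the comparison of fairness criteria; see \cite{hamman}.

\subsection{The Average Scanner Bound}

If we keep the hypotheses of \cite{moyer}, the conclusion has to change. The inequality below is a standard use of the chain rule. The second half of the statement shows that no smaller function of the site probabilities and site informations can replace it.

\textbf{Proposition 4:} If $I(z;s)=0$, then
\begin{align}
I(y;\hat y)\le I(y;x\mid s)=\sum_{s'\in\mathcal S}p(s')\,I(y;x\mid s=s'). \label{eq:avg}
\end{align}
Moreover, fix any site probabilities $p(s')$ and any finite numbers $c_{s'}\ge0$. Over all chains with $I(z;s)=I(y;s)=0$ and $I(y;x\mid s=s')=c_{s'}$ for every $s'$, the supremum of $I(y;\hat y)$ is $\bar c=\sum_{s'}p(s')c_{s'}$.

\textbf{Proof:} Data processing, the chain rule with $I(z;s)=0$, and data processing within each site give, in turn,
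\begin{align}
I(y;\hat y)\le I(y,s;z)=I(y;z\mid s)\le I(y;x\mid s).
\end{align}

For sharpness, take an integer $K$ with $\log K>\max_{s'}c_{s'}$. Let $y$ be uniform on $K$ values and independent of $s$. A scanner of \emph{quality} $a\in[0,1]$ tosses a coin $b$, independent of $y$, with probability $a$ of heads. It outputs $x=y$ on heads and a fresh uniform value on tails. Write $f(a)=I(y;x)$ for this scanner. We have
\begin{align}
a\log K=I(y;x\mid b)=I(y;x,b)=f(a)+I(y;b\mid x),
\end{align}
and the last term lies between $0$ and the entropy $h(a)$ of the coin. Hence
\begin{align}
f(a)\le a\log K\le f(a)+h(a). \label{eq:sandwich}
\end{align}

The function $f$ is continuous, with $f(0)=0$ and $f(1)=\log K$. We may therefore give each site $s'$ a quality $a_{s'}$ with $f(a_{s'})=c_{s'}$. Set $\hat y=z=x$. This variable is uniform at every site, so $I(z;s)=0$.

Because $s$ is independent of $y$, the pooled pair $(y,x)$ is distributed as for a single scanner of quality $\bar a=\sum_{s'}p(s')a_{s'}$. Averaging \eqref{eq:sandwich} over sites gives $\bar c\le\bar a\log K\le\bar c+1$, so $\bar a\to0$ as $K\to\infty$. Applying \eqref{eq:sandwich} at $\bar a$ now yields
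\begin{align}
I(y;\hat y)=f(\bar a)\ge\bar a\log K-h(\bar a)\ge\bar c-h(\bar a)\longrightarrow\bar c. \tag*{$\square$}
\end{align}

Taking one $c_{s'}$ to be zero and another large shows that \eqref{eq:worst} can fail by arbitrarily many bits under its original hypotheses.

\subsection{Cases where the Label Depends on the Site}

Moyer and Golland conjecture that an analogue of \eqref{eq:worst} holds when $I(y;s)>0$. Under marginal invariance the counterexample persists. In Proposition~1, change the prevalence of $y=1$ at the noise scanner to any $r\in(0,1)$ other than $1/2$. Then $I(y;s)>0$, while $z$ is still a fair bit at both sites and scanner $1$ is still uninformative. Yet
\begin{align}
\operatorname{Cov}(y,\hat y)=\Big(\frac14+\frac r4\Big)-\frac12\Big(\frac14+\frac r2\Big)=\frac18,
\end{align}
so $I(y;\hat y)>0$.

Under conditional invariance an analogue does hold, once every scanner is scored on the same population. Suppose that $y$ is discrete and that every label has positive probability at every site. Let $J(s')$ be the mutual information of $y$ and $x$ under the law $p(y)\,p(x|y,s=s')$.

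\textbf{Proposition 5:} In this setting, if $I(\hat y;s\mid y)=0$, then $I(y;\hat y)\le\min_{s'\in\mathcal S}J(s')$.

\textbf{Proof:} Draw $y$ from $p(y)$, then $x$ from $p(x|y,s=s')$, then $\hat y$ from $p(\hat y|x)$. The resulting pair $(y,\hat y)$ has the law $p(y)\,p(\hat y|y,s=s')=p(y)\,p(\hat y|y)$, which is the pooled law. Data processing along this chain gives $I(y;\hat y)\le J(s')$. \hfill$\square$

The reweighting cannot be omitted. With two equally likely sites of prevalence $1/4$ and $3/4$, and $\hat y=z=x=y$, conditional invariance holds and $I(y;\hat y)=1$, but $I(y;x\mid s=s')=h(1/4)<1$ at both sites.

\section{Implications for Harmonization}

Whether a poor scanner limits a whole study depends on which invariance is enforced. A penalty on $I(z;s)$ asks only that the sites produce the same distribution of representations. A poor scanner can meet this demand with noise of the right distribution, at no cost to the others. The worst scanner bound does apply to methods that match distributions within each label class.

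For the same reason, the failure of a site classifier on $z$ does not show that a model performs equally well across sites. In Proposition~1 no classifier can recover the site from $z$ better than chance, although the predictor is perfect at one site and guesses at the other. A site classifier that is also given the true label would detect the difference.

\subsection*{Broader Impacts}

The results are mathematical. Their practical message is that harmonized models should still be evaluated site by site.

\end{document}
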